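# The Exact Convergence Threshold of Upcycled Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Upcycled federated learning follows each round of client training with a server step that uses no client data. The existing convergence theorem for `Upcycled-FedProx` (Yin et al., 2024) concerns $L$-smooth, $B$-dissimilar losses. It needs a proximal weight $\mu>LB^2/2$ and $K>2B^2$ clients per round. It yields an $\mathcal O(1/\sqrt M)$ rate over $M$ rounds if gradients and updates are bounded and the upcycled step is scaled toward zero. We replace this sufficient condition by an exact one. For $\sigma$-weakly convex losses and full participation, the method converges on every problem if and only if $\mu(\mu+L-\sigma)>\sigma LB^2$. Above this threshold the rate is $\mathcal O(1/M)$, for every upcycling schedule and without boundedness assumptions. At or below it, no server rule based on aggregated models can succeed. Under client sampling, we find the exact threshold for convergence at all smoothness levels, subject to a side condition, and the threshold at a given $L$ up to universal constants. We also prove lower bounds on the rate that match in all parameters away from the threshold.

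## 1 Introduction

In federated learning (FL), every round in which clients train on their data costs communication and reveals information. Yin et al. (2024) proposed to make more use of each such round. Their `Upcycled-FL` strategy inserts a second update, which the server computes from the last two global models alone.

Their main theorem treats the combination of this strategy with `FedProx` (T. Li et al., 2020). If a certain constant $\pmb{C_1}$ is positive, it bounds the average squared gradient by $\Delta/(M\pmb{C_1})$ plus two residual terms, where $\Delta$ is the initial gap. This leaves two difficulties. First, the residuals depend on the trajectory. To remove them, Yin et al. assume bounded gradients and updates and take an upcycling coefficient of order $1/\sqrt M$, which nearly switches upcycling off. Second, $\pmb{C_1}>0$ forces $\mu>LB^2/2$ and $K>2B^2$ for non-convex losses, although they observe convergence on highly heterogeneous data.

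This paper determines when the method converges under the same assumptions. The decisive quantity is

$$\mu_*=\tfrac12\Big(\sqrt{(L-\sigma)^2+4\sigma LB^2}-(L-\sigma)\Big),\tag{1}$$

where $\sigma\le L$ bounds the negative curvature of the losses. For general smooth losses, $\sigma=L$ and $\mu_*=LB$. In all cases, $\mu_*$ is within a factor of two of $\min\{\sigma B^2,B\sqrt{\sigma L}\}$.

We make the following contributions.

- We prove an $\mathcal O(1/M)$ rate with no residual terms whenever $\mu>\mu_*$ and $K$ exceeds an explicit value (Theorem 5.4). This includes every case with $\pmb{C_1}>0$.
- We show that $\mu>\mu_*$ is necessary, even for arbitrary server rules based on aggregated models (Theorem 5.5).
- For client sampling, we find the exact threshold uniformly in $L$, under a side condition (Theorem 5.6). At fixed $L$, the threshold has order $\mu_*+\sigma(B^2-1)/K$ (Theorem 5.7).
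- We bound the constant in the rate from both sides (Corollary 5.8 and Theorem 5.9), and extend the upper bound to perturbed updates (Section 6).

## 2 Related Work

**Convergence under dissimilarity.** T. Li et al. (2020, Theorems 4 and 6) prove an $\mathcal O(1/M)$ rate for non-convex `FedProx`, allowing inexact local solutions. Their condition also implies $\mu>LB^2/2$ and $K>2B^2$, and they present it as sufficient only. The same dissimilarity assumption is called strong growth in stochastic optimization. Under it, Vaswani et al. (2019) analyze SGD with steps of order $1/(LB^2)$. Karimireddy et al. (2020) use a comparable restriction for `FedAvg`. Yuan and Li (2022) and Wang et al. (2026) dispense with dissimilarity for `FedProx` and `FedAvg`, respectively, at the price of vanishing steps and slower rates. Pathak and Wainwright (2020) show that fixed points of `FedProx` need not be stationary on general heterogeneous problems. We know of no earlier necessary and sufficient condition under $B$-dissimilarity, even without upcycling.

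**Extrapolation at the server.** `Upcycled-FedProx` has the same update as `FedExProx` (H. Li et al., 2024) with an extrapolation parameter in $[1,2]$. That work interprets the update as SGD on the average of the clients' Moreau envelopes, and we use this interpretation. Its main guarantees, like the refinements of Anyszka et al. (2024), concern convex losses with a common minimizer.

**Proof techniques.** Using the Moreau envelope of the global objective as a potential is due to Davis and Drusvyatskiy (2019). Certifying convergence by quadratic constraints on gradients follows Lessard et al. (2016). Our contribution is to combine these with dissimilarity at envelope parameters for which the resulting conditions are exact.

## 3 Problem Formulation

Finitely many clients have weights $p_i>0$, summing to one, and losses $F_i:\mathbb R^d\to\mathbb R$. Write $\mathbb E_i$ for the weighted average over clients. The objective is $f=\mathbb E_iF_i$, and the initial model satisfies $f(\overline\omega^0)-\inf f\le\Delta$, where $0<\Delta<\infty$.

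**Client sampling.** As in T. Li et al. (2020), each round draws a multiset $\mathcal S_m$ of $K$ independent clients with probabilities $p_i$. We write $K=\infty$ for full participation, in which the sample average is replaced by $\mathbb E_i$ and $1/K=0$. Our upper bounds use only that the sample average is unbiased and has at most $1/K$ times the variance of one draw.

## 4 The Method: `Upcycled-FedProx`

**Model update.** Round $m$ consists of

$$
\begin{aligned}
\omega_i^{2m-1}&=\arg\min_\omega F_i(\omega)+\tfrac\mu2\|\omega-\overline\omega^{2m-2}\|^2,\qquad
\overline\omega^{2m-1}=\tfrac1K\textstyle\sum_{i\in\mathcal S_m}\omega_i^{2m-1},\\
\overline\omega^{2m}&=\overline\omega^{2m-2}+\alpha_m(\overline\omega^{2m-1}-\overline\omega^{2m-2}).
\end{aligned}
$$

The recursion analyzed by Yin et al. has $\alpha_m=1+\mu/(\mu+\lambda_m)$ with $\lambda_m\ge0$, and `FedProx` has $\alpha_m=1$. Unless stated otherwise, we allow any deterministic schedule with $1\le\alpha_m\le\alpha\le2$.

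**Example 4.1 (Updates that cancel).** Let $0<\sigma<\mu$ and $d=1$. Take

$$F_1=\frac L2\omega^2,\quad F_2=-\frac\sigma2\omega^2,\qquad p_1=\frac{\sigma(\mu+L)}{\mu(L+\sigma)},\quad p_2=\frac{L(\mu-\sigma)}{\mu(L+\sigma)}.$$

Then $f=\frac{\sigma L}{2\mu}\omega^2$ is strongly convex, and

$$\mathbb E_i|F_i'|^2=\frac{\mu(\mu+L-\sigma)}{\sigma L}\,|f'|^2 .$$

From a model $x$, the clients return $\mu x/(\mu+L)$ and $\mu x/(\mu-\sigma)$. Their weighted average is exactly $x$, so the server never moves.

**Main idea.** We show that no non-convex problem, in any dimension, fails at a smaller dissimilarity than this one. The analyses of T. Li et al. and Yin et al. apply dissimilarity at a global iterate. We apply it at a proximal point of $f$, which the algorithm never computes and whose parameter is chosen separately from $\mu$. We then treat the mean and the variance of the client updates separately.

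## 5 Convergence Analysis

We keep the two assumptions of the main theorem of Yin et al.

**Assumption 5.1.** Each $F_i$ is $L$-smooth, and $\mathbb E_i\|\nabla F_i(\omega)\|^2\le B^2\|\nabla f(\omega)\|^2$ for all $\omega$.

**Assumption 5.2.** Each $F_i+\frac\mu2\|\cdot\|^2$ is $\rho$-strongly convex, with $\rho>0$.

Put $\sigma=\mu-\rho$, so that each $F_i+\frac\sigma2\|\cdot\|^2$ is convex. We take $0<\sigma\le L$ and $B>1$. This excludes no problem: smoothness permits replacing a larger $\sigma$ by $L$, convex losses permit every small $\sigma>0$, and $B$ can be increased.

For fixed parameters and schedule, define the worst-case error

$$W_M=\sup\ \min_{1\le m\le M}\mathbb E\|\nabla f(\overline\omega^{2m-1})\|^2 .$$

The supremum is over all dimensions, client sets, losses and initial models that satisfy both assumptions and have gap at most $\Delta$. We also set

$$b^2=B^2-1,\qquad \theta=\frac{\sigma Lb^2}{\rho(\mu+L)},\qquad \kappa=\frac L{\mu+L},\qquad \ell=\frac{2\sigma L}{L+\sigma},$$

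$$q=\frac{\mu(L+\sigma)}{2\rho(\mu+L)},\qquad \Lambda=q+\frac{2\mu\theta}{L+\sigma},\qquad c=\frac{(\alpha-1/q)_+}{2-\alpha\kappa}.$$

The conditions $\theta<1$, $\mu>\mu_*$ and $\mu(\mu+L-\sigma)>\sigma LB^2$ are equivalent. All proofs are in Appendix C.

**Lemma 5.3.** Given a model $x$, let $\omega_i$ be the local solution of client $i$. Put $g_i=\mu(x-\omega_i)$, $\bar g=\mathbb E_ig_i$ and $V=\mathbb E_i\|g_i-\bar g\|^2$. Let $z$ solve $z+t\nabla f(z)=x$ for $t=\frac{L-\sigma}{2\sigma L}$. Then

$$\langle\nabla f(z),\bar g\rangle\ \ge\ \frac{\ell}{2\mu}\Big(\frac{\|\bar g\|^2}{q}+\frac{1-\theta}{\Lambda}V\Big).$$

The point $z$ exists and is unique because $\sigma t<1$. When $\theta<1$, the variance of the client updates enters with a favorable sign, and it can offset the sampling noise.

**Theorem 5.4 (Convergence of `Upcycled-FedProx`).** Under Assumptions 5.1 and 5.2, suppose that

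$$\mu>\mu_*\qquad\text{and}\qquad K>K_*:=\frac{\alpha(1+c\kappa)\Lambda}{1-\theta}.$$

Then every deterministic schedule with $0<\alpha_m\le\alpha\le2$ satisfies

$$\sum_{m=1}^\infty\alpha_m\,\mathbb E\|\nabla f(\overline\omega^{2m-1})\|^2\le\Gamma\Delta,$$

where $\Gamma$ depends only on $(L,\sigma,\mu,B,K,\alpha)$ and is given in Eqn. (6). In particular, if $\alpha_m\ge1$, then $W_M\le\Gamma\Delta/M$ and $\nabla f(\overline\omega^{2m-1})\to0$ almost surely.

The condition on $K$ is automatic in three cases:

- Participation is full.
- The losses are convex. Indeed, $\mu_*\to0$ and $K_*\to\alpha\kappa/2<1$ as $\sigma\downarrow0$, so all $\mu$, $B$ and $K$ are allowed.
- The server damps its step sufficiently, since $K_*\to0$ as $\alpha\downarrow0$.

**Theorem 5.5 (Necessity).** Suppose $\sigma<\mu\le\mu_*$.

1. For every $K$, every $M$ and every deterministic schedule, $W_M\ge2\sigma L\Delta/\mu$.
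2. Consider any server rule, possibly adaptive and randomized, that accesses the clients only through the map $x\mapsto\mathbb E_i\omega_i$ with this $\mu$. On some admissible problem, its output $\widehat\omega$ has $\mathbb E\|\nabla f(\widehat\omega)\|^2\ge2\sigma L\Delta/\mu$.

Thus, under full participation, **$W_M\to0$ if and only if $\mu>\mu_*$**. No other way of upcycling the aggregated models can lower this threshold.

With sampling, the threshold depends on $K$ and $\alpha$. We first determine it when $L$ may be arbitrarily large.

**Theorem 5.6 (Exact threshold under sampling).** Let $\alpha_m=\alpha\in[1,2]$, and suppose $(2-\alpha)B^2\ge2\alpha(1-1/K)$. Put

$$X=\frac{\mu b^2}{\rho B^2},\qquad r=(1-\alpha+\alpha X)^2+\frac{\alpha^2X^2}{Kb^2}.$$

1. If $r<1$, then $W_M=\mathcal O(1/M)$ for every $L\ge\sigma$.
2. If $r>1$, then for every sufficiently large $L$ there is an admissible problem on which $\mathbb E\|\nabla f(\overline\omega^{2m-1})\|^2$ grows geometrically.

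The side condition always holds for $K=1$. It holds for all $K$ if $\alpha\le3/2$ and $B^2\ge6$. For $K=\alpha=1$, the condition $r<1$ reads $\mu>\sigma B(B+\sqrt{B^2-1})$.

The next upper bounds assume $\alpha\kappa\le3/2$. This can be arranged whenever all $\lambda_m\ge\mu$, and it holds for all schedules if $L\le3\mu$.

**Theorem 5.7 (Threshold at fixed $L$ and $K$).**

1. If $\alpha\kappa\le3/2$ and $\mu\ge40(\mu_*+\sigma b^2/K)$, then $W_M=\mathcal O(1/M)$.
2. If $\sigma<\mu\le\max\{\mu_*,\ \sigma b^2/(24000K)\}$, then $\inf_MW_M>0$.

It remains to describe the constant in the rate.

**Corollary 5.8 (Convergence rate).** If $\mu>\mu_*$, $K\ge2K_*$ and $\alpha\kappa\le3/2$, then for a universal constant $C$,

$$\frac1M\sum_{m=1}^M\mathbb E\|\nabla f(\overline\omega^{2m-1})\|^2\le\frac{C\mu}{\rho(1-\theta)}\Big(\mu+\frac{LB^2}K+\frac{L^2B^2}\mu\Big)\frac\Delta M .$$

The condition $\pmb{C_1}>0$ of Yin et al. implies all three hypotheses, and the bound is then $\mathcal O(\mu\Delta/M)$.

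Since $\pmb{C_1}<1/\mu$, the first term of their bound is therefore valid by itself, up to a universal factor.

**Theorem 5.9 (Lower bound on the rate).** If $B^2\ge2$ and $\mu>\mu_*$, then for a universal constant $c_0>0$,

$$\liminf_{M\to\infty}MW_M\ge c_0\Big(\frac{(\mu+L)^2}{\mu(1-\theta)}+\frac{LB^2}K+\frac{L^2B^2}\mu\Big)\Delta .$$

Under the hypotheses of Corollary 5.8, the two bounds agree up to universal constants if $\theta\le3/4$. If $\sigma=L$, they agree for all $\theta<1$.

## 6 Private `Upcycled-FedProx`

Output perturbation adds noise to the local models before aggregation. The next result covers this noise in the absence of clipping. It concerns convergence only and leaves the privacy calibration of the noise unspecified.

**Corollary 6.1.** In Theorem 5.4 with $\alpha_m\ge1$, let each $\overline\omega^{2m-1}$ receive additive noise. Suppose that, given the past and $\mathcal S_m$, the noise has mean zero and second moment at most $\varsigma^2$. Then

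$$\frac1M\sum_{m=1}^M\mathbb E\|\nabla f(\overline\omega^{2m-1})\|^2\le\frac{\Gamma\Delta}M+2L(\Gamma+L)\varsigma^2 .$$

## 7 Conclusion

`Upcycled-FedProx` converges at rate $\mathcal O(1/M)$ with upcycling at full strength. Under full participation, its convergence region is exactly $\mu>\mu_*$, and two scalar quadratics determine the boundary. The exact threshold when both $K$ and $L$ are finite remains open, as does the sharp rate when $\theta\to1$ and $\sigma\ll L$. Like the proof of Yin et al., ours uses exact local solutions and $B$-dissimilarity, which requires every stationary point of $f$ to be stationary for all clients.

## A Notation Table

Dividing all losses and the proximal weight by $\mu$ leaves the iterates unchanged and divides $L,\sigma,\rho,\Delta$ by $\mu$. **In the appendices we therefore take $\mu=1$**, so that $\rho=1-\sigma$.

| Symbol | Meaning |
|---|---|
| $R$ | $\rho(1+L)$ |
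| $D$ | $(L+\sigma)^2/(4\sigma L)$ |
| $e_tF(x)$ | $\min_z F(z)+\lVert z-x\rVert^2/(2t)$, with $e_0F=F$ and minimizer $z=x$ |
| $\Phi$ | $e_tf$ for $t=(L-\sigma)/(2\sigma L)$ |
| $\Psi$ | $\mathbb E_i\,e_1F_i$ |

The definitions give

$$\theta R=\sigma Lb^2,\qquad q=\ell D/R,\qquad \Lambda=\ell(b^2+D)/R.\tag{2}$$

Dissimilarity is equivalent to $\mathbb E_i\|\nabla F_i-\nabla f\|^2\le b^2\|\nabla f\|^2$.

## B Lemmas

**Lemma B.1.** Let $F$ be $f$ or some $F_i$, let $0\le t<1/\sigma$, and let $z$ attain $e_tF(x)$. For all $v$,

$$e_tF(x+v)\le e_tF(x)+\langle\nabla F(z),v\rangle+\frac{L}{2(1+Lt)}\|v\|^2 .$$

**Lemma B.2.** Let $x^+$ be the even iterate obtained from $x$ in one round with coefficient $\eta>0$. Then

$$\mathbb E\Phi(x^+)\le\Phi(x)-\frac{\eta\ell}2\Big[\Big(\frac1q-\eta\Big)\|\bar g\|^2+\Big(\frac{1-\theta}\Lambda-\frac\eta K\Big)V\Big],\tag{3}$$

$$\mathbb E\Psi(x^+)\le\Psi(x)-\frac\eta2\Big[(2-\eta\kappa)\|\bar g\|^2-\frac{\eta\kappa}KV\Big].\tag{4}$$

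If $\theta<1$, then both $\Phi$ and $\Psi$ lie between $\inf f$ and $f$.

**Lemma B.3.** If $\sigma\le1/40$, $\theta\le1/39$, $\sigma b^2\le K/40$ and $\alpha\kappa\le3/2$, then $c=0$ and $K_*/K\le35/38$.

## C Proofs

### Proof of Lemma 5.3

The function $F_i+\frac\sigma2\|\cdot\|^2$ is convex and $(L+\sigma)$-smooth. Let $v$ be the difference of two points and $u$ the corresponding difference of gradients of $F_i$. Cocoercivity (Nesterov, 2004, Theorem 2.1.5) gives $\|u+\sigma v\|^2\le(L+\sigma)\langle u+\sigma v,v\rangle$, that is,

$$\langle u+\sigma v,\ Lv-u\rangle\ge0.\tag{5}$$

Put $a_i=\nabla F_i(z)$, $a=\nabla f(z)$, $\tilde a_i=a_i-a$ and $\tilde g_i=g_i-\bar g$. Local optimality gives $g_i=\nabla F_i(\omega_i)$. Apply (5) at $\omega_i$ and $z$, where $u=g_i-a_i$ and $v=ta-g_i$. Averaging and separating the means from the centered parts yields

$$0\le\big\langle\rho\bar g-(1-\sigma t)a,\ (1+Lt)a-(1+L)\bar g\big\rangle+\mathbb E_i\big\langle\rho\tilde g_i-\tilde a_i,\ \tilde a_i-(1+L)\tilde g_i\big\rangle .$$

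We have $1-\sigma t=\frac{L+\sigma}{2L}$ and $1+Lt=\frac{L+\sigma}{2\sigma}$. Their product is $D$, and

$$\rho(1+Lt)+(1+L)(1-\sigma t)=2D.$$

Let $S^2=\mathbb E_i\|\tilde a_i\|^2\le b^2\|a\|^2$ and $P=\rho+1+L$. Expanding and using Cauchy–Schwarz,

$$
\begin{aligned}
2D\langle a,\bar g\rangle&\ge R\|\bar g\|^2+D\|a\|^2+S^2-PS\sqrt V+RV\\
&\ge R\|\bar g\|^2+(1+D/b^2)S^2-PS\sqrt V+RV\\
&\ge R\|\bar g\|^2+\Big(R-\frac{P^2b^2}{4(b^2+D)}\Big)V .
\end{aligned}
$$

The last step minimizes over $S$. Since $P^2/4=R+\sigma LD$, the coefficient of $V$ equals $DR(1-\theta)/(b^2+D)$. Divide by $2D$ and use (2). ∎

### Proof of Lemma B.1

For $t=0$, this is smoothness. For $t>0$, use $z+v/(1+Lt)$ as a trial point in $e_tF(x+v)$. With $a=\nabla F(z)=(x-z)/t$, smoothness gives

$$e_tF(x+v)\le F(z)+\frac{\langle a,v\rangle}{1+Lt}+\frac{L\|v\|^2}{2(1+Lt)^2}+\frac t2\Big\|a+\frac{Lv}{1+Lt}\Big\|^2 .$$

Expanding the square proves the claim. ∎

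### Proof of Lemma B.2

We have $x^+=x-\eta\hat g$, where $\mathbb E\hat g=\bar g$ and $\mathbb E\|\hat g\|^2\le\|\bar g\|^2+V/K$. The factor $L/(1+Lt)$ in Lemma B.1 equals $\ell$ for $\Phi$ and $\kappa$ for each $e_1F_i$. This gives (4) directly, and (3) after applying Lemma 5.3.

The bounds $\inf f\le\Phi\le f$ and $\Psi\le f$ follow from the definitions. To bound $\Psi(x)$ from below, run full participation from $x$ with $\eta=\min\{1,1/(2q)\}$, and call the even iterates $x_k$. By (3), $\theta<1$ and $\Phi\ge\inf f$, the quantity $\mathbb E_i\|g_i\|^2=\|\bar g\|^2+V$ tends to zero along this sequence. Smoothness at $\omega_i$ gives

$$f(x_k)-\Psi(x_k)\le\tfrac{1+L}2\,\mathbb E_i\|g_i\|^2\longrightarrow0 .$$

By (4), $\Psi(x_k)$ is non-increasing. Hence $\Psi(x)\ge\inf f$. ∎

### Proof of Lemma B.3

We have $\alpha q\le(\alpha\kappa+\alpha\sigma)/(2\rho)\le31/39$, so $c=0$. Since $\ell\le2\sigma$, also $\alpha\ell b^2/R\le4\sigma b^2/\rho\le4K/39$. For finite $K$, this gives $K_*\le(31+4K)/38\le35K/38$. For $K=\infty$, the ratio $K_*/K$ is zero. ∎

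### Proof of Theorem 5.4 and Corollary 6.1

Let $\bar g_m$ and $V_m$ be evaluated at $\overline\omega^{2m-2}$. Add $c\ell$ times (4) to (3), with $\eta=\alpha_m\le\alpha$. The choice of $c$ ensures $1/q-\eta+c(2-\eta\kappa)\ge0$. Hence the conditional expected decrease of $\Phi+c\ell\Psi$ in round $m$ is at least

$$\frac{\alpha_m\ell}2\Big(\frac{1-\theta}\Lambda-\frac{\alpha(1+c\kappa)}K\Big)V_m=\frac{\alpha_m\ell(1-\theta)}{2\Lambda}\Big(1-\frac{K_*}K\Big)V_m .$$

By Lemma B.2, the total decrease is at most $(1+c\ell)\Delta$. Define

$$U=\frac{2(1+c\ell)\Lambda}{\ell(1-\theta)(1-K_*/K)},\qquad \Gamma=\frac{4+2\alpha\kappa U/K}{2-\alpha\kappa}+4L^2U.\tag{6}$$

For general $\mu$, $\Gamma$ is $\mu$ times this expression at the normalized parameters. Telescoping the combined inequality, and then (4), gives

$$\sum_m\alpha_m\mathbb EV_m\le U\Delta,\qquad \sum_m\alpha_m\mathbb E\|\bar g_m\|^2\le\frac{2+\alpha\kappa U/K}{2-\alpha\kappa}\,\Delta.\tag{7}$$

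Since $\bar g_m=\mathbb E_i\nabla F_i(\omega_i^{2m-1})$, smoothness gives

$$\|\nabla f(\overline\omega^{2m-1})-\bar g_m\|^2\le L^2\,\mathbb E_i\|\overline\omega^{2m-1}-\omega_i^{2m-1}\|^2 .$$

The conditional expectation of the right side is at most $L^2(1+1/K)V_m$. Therefore

$$\mathbb E\|\nabla f(\overline\omega^{2m-1})\|^2\le2\,\mathbb E\|\bar g_m\|^2+4L^2\,\mathbb EV_m.\tag{8}$$

Combining (7) and (8) proves the bound. For $\alpha_m\ge1$, the sum of the squared gradients has finite expectation, so its terms tend to zero almost surely.

With noise, the right sides of (3) and (4) each increase by at most $2L\varsigma^2$, because $\eta\le2$ and $\ell,\kappa\le L$. Over $M$ rounds, (7) thus holds with $\Delta+2LM\varsigma^2$ in place of $\Delta$. The right side of (8) increases by $2L^2\varsigma^2$. This proves Corollary 6.1. ∎

### Proof of Theorem 5.5

For $\mu\le\mu_*$, Example 4.1 satisfies both assumptions. Write $f=h\omega^2/2$ with $h=\sigma L$, and put $x_0=\sqrt{2\Delta/h}$.

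For part 1, start at $x_0$. The expected aggregate equals the current model, so every global iterate has mean $x_0$. Jensen's inequality gives $\mathbb E|f'(\overline\omega^{2m-1})|^2\ge h^2x_0^2=2h\Delta$.

For part 2, start at $0$ and translate the example by $x_0$ or by $-x_0$. In both cases the aggregation map is the identity, so $\widehat\omega$ has the same law. The average of the two errors is $h^2(\mathbb E\widehat\omega^2+x_0^2)\ge2h\Delta$. ∎

### Proof of Theorem 5.6

*Part 1.* Put $\beta=\alpha-1$ and

$$\tau=2\alpha^2X\Big(1+\frac1{Kb^2}\Big)-2\alpha\beta,\qquad \nu=\frac2{B^2}\Big(1-\frac{\alpha^2}{K\rho\tau}\Big).$$

Since $\rho X=b^2/B^2$ and $\rho\le1$, the side condition gives

$$\rho\tau=2\alpha\Big(\alpha-\frac{\alpha(1-1/K)}{B^2}-\beta\rho\Big)\ge\alpha^2 .$$

We first check that $\nu>\sigma$. The inequality $r<1$ implies $X<1$, that is, $\sigma B^2<1$. For $K\ge2$, it follows that $\nu\ge1/B^2>\sigma$. For $K=1$, we have $\nu=\frac{\alpha-2\beta\rho}{B^2(1+\beta\sigma)}$, and $r<1$ is equivalent to $(1-B^{-2})(\alpha-2\beta\rho)<\rho^2(1-\beta)$. Rearranging,

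$$\frac{\alpha-2\beta\rho}{B^2}>\sigma(1+\rho+\beta\sigma),$$

so again $\nu>\sigma$.

Given the current model $x$, let $z$ attain $e_{1/\nu}f(x)$. Put $w=x-z$, so that $\nabla f(z)=\nu w$. Let $v_i=\omega_i-z$, with mean $\bar v$ and variance $Y^2$. Since $\nabla F_i(\omega_i)=w-v_i$, weak convexity gives $\rho\|v_i\|^2\le\langle w-\nabla F_i(z),v_i\rangle$. Averaging and using dissimilarity at $z$,

$$Q:=(1-\nu)\langle w,\bar v\rangle+b\nu\|w\|Y-\rho\|\bar v\|^2-\rho Y^2\ge0 .$$

The choice of $\tau$ and $\nu$ yields the identity

$$\|\alpha\bar v-\beta w\|^2+\frac{\alpha^2Y^2}K+\tau Q=r\|w\|^2-(\rho\tau-\alpha^2)\|\bar v-Xw\|^2-\Big(\rho\tau-\frac{\alpha^2}K\Big)\Big(Y-\frac{X\|w\|}b\Big)^2 .$$

To verify it, note that the coefficients of $\|\bar v\|^2$ and $Y^2$ agree directly. Those of $\|w\|Y$ agree by the definition of $\nu$, and then those of $\langle w,\bar v\rangle$ agree by the definition of $\tau$. The coefficient of $\|w\|^2$ is checked at $\bar v=Xw$ and $Y=X\|w\|/b$, where $Q=0$.

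The first two terms on the left bound $\mathbb E\|x^+-z\|^2$. Hence $\mathbb E\|x^+-z\|^2\le r\|w\|^2$. Using $z$ as a trial point,

$$\mathbb E\,e_{1/\nu}f(x^+)\le e_{1/\nu}f(x)-\tfrac\nu2(1-r)\|w\|^2 .$$

The odd iterate is a convex combination of $x$ and $x^+$, so its mean squared distance from $z$ is at most $\|w\|^2$. Its expected squared gradient is therefore at most $(\nu+L)^2\|w\|^2$. Telescoping gives

$$\sum_m\mathbb E\|\nabla f(\overline\omega^{2m-1})\|^2\le\frac{2(\nu+L)^2}{\nu(1-r)}\,\Delta .$$

*Part 2.* Take the two losses of Example 4.1 with weights $p$ and $1-p$, where $p>1/B^2$, and start away from zero. As $L\to\infty$, the ratio $\mathbb E_i|F_i'|^2/|f'|^2$ tends to $1/p<B^2$, and $f$ is eventually strongly convex. So the problem is admissible for large $L$.

A client multiplies the model by $1/(1+L)$ or by $1/\rho$. Each round therefore multiplies $\mathbb E|\overline\omega^{2m}|^2$ by a fixed factor, whose limit as $L\to\infty$ is

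$$\Big(1-\alpha+\frac{\alpha(1-p)}\rho\Big)^2+\frac{\alpha^2p(1-p)}{K\rho^2}.$$

At $p=1/B^2$ this equals $r$. The factor thus exceeds one for $p$ close to $1/B^2$ and all large $L$. The expected squared gradient at each odd iterate is a fixed positive multiple of the second moment of the preceding even iterate. ∎

### Proof of Theorem 5.7

*Part 1.* We have $\sigma\le\mu_*\le1/40$ and $\sigma b^2\le K/40$. Since $\sigma Lb^2=(\mu_*-\sigma)(\mu_*+L)$, also $\theta\le\mu_*/\rho\le1/39$. Apply Lemma B.3 and Theorem 5.4.

*Part 2.* By Theorem 5.5, we may assume $K\le\sigma b^2/24000$. We build a problem in which sampling noise keeps the iterates outside a narrow channel that leads downhill.

**Construction.** Set

$$h=\sigma/2,\qquad\varepsilon=\sigma/44,\qquad s^2=8Kh(1+h)\le6K\sigma,\qquad n=(MK)^2 .$$

The model is $(w,y)$, with $w=(w_0,\dots,w_n)$ and $y\in\mathbb R$. Define

$$\zeta(w)=1-(1-\|w\|^2)_+^2,\qquad\phi(y)=y(1-y^2)_+^2 .$$

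Both have Lipschitz gradients. With second derivatives taken almost everywhere,

$$0\le\zeta\le\min\{1,2\|w\|^2\},\quad\|\nabla\zeta\|\le\min\{2,4\|w\|\},\quad\|\nabla^2\zeta\|\le8,\quad|\phi|,|\phi'|\le1,\quad|\phi''|\le8 .$$

Let $\xi$ be the odd function with $\xi'(x)=\big(s-\frac\sigma8(|x|-s)_+\big)_+$, and put $T=\sup|\xi|<\infty$. Choose $k\in(0,1]$, independently of $n$, with $kT\le s$ and $ks+k^2T\le\sigma/8$.

Let $\chi(y)=1$ for $y\ge-1$ and $\chi(y)=\operatorname{sech}(k(y+1))$ otherwise. Then $|\chi'|\le k\chi$ and $|\chi''|\le k^2$. Put $\psi(y)=\int_{-\infty}^y\chi$. There are $2n$ equally weighted clients:

$$f(w,y)=\frac h2\|w\|^2+\varepsilon\big(\psi(y)-\phi(y)\zeta(w)\big),\qquad F_{j,\pm}=f\pm\chi(y)\xi(w_j),\quad1\le j\le n .$$

**Curvature.** The Hessian of $\varepsilon(\psi-\phi\zeta)$ has norm at most $11\varepsilon=\sigma/4$. That of $\chi\xi$ has norm at most $\sigma/8+ks+k^2T\le\sigma/4$. Hence every client Hessian has spectrum in $[-\sigma/2,\sigma]\subset[-\sigma,L]$.

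**Dissimilarity.** For $|y|\ge1$, we have $\partial_yf=\varepsilon\chi$. For $|y|\le1$, we have $\chi=1$ and

$$\|\nabla_wf\|\ge(h-4\varepsilon)\|w\|=18\varepsilon\|w\|,\qquad\partial_yf\ge\varepsilon(1-2\|w\|^2).$$

Since $(1-2x)_+^2\ge1-4x$, it follows that $\|\nabla f\|\ge\varepsilon\chi$ everywhere. On the other hand,

$$\|\nabla F_{j,\pm}-\nabla f\|^2\le(s^2+k^2T^2)\chi^2\le12K\sigma\chi^2\le b^2\varepsilon^2\chi^2 .$$

Thus both assumptions hold.

**Trajectory.** Let $\mathbf e_j$ be the coordinate vectors for $w$, and start at $(2\mathbf e_0,0)$. With probability at least $1/2$, the $MK$ sampled indices $j$ are distinct. On this event, we show by induction that every global iterate has $y=0$ and $\|w\|\ge2$, and has $w_j=0$ for each $j\ge1$ not yet sampled.

From such a point, a newly sampled client $(j,\pm)$ returns $(w',0)$ with $w'=(w\mp s\mathbf e_j)/(1+h)$. Indeed, $\|w'\|\ge1$ and $|w'_j|\le s$, so its gradient there is $(hw'\pm s\mathbf e_j,0)$ and the optimality condition holds.

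The new coordinate directions are orthogonal to each other and to $w$. Put $k_1=h/(1+h)$. A server step with coefficient $\eta\ge1$ gives

$$\|w^+\|^2=(1-\eta k_1)^2\|w\|^2+8\eta^2k_1\ge4(1-2\eta k_1)+8\eta^2k_1\ge4 .$$

Taking $\eta=1$ and $\eta=\alpha_m$ covers the odd and even iterates and completes the induction. At all these points, $\|\nabla f\|=h\|w\|\ge\sigma$.

Since $f\ge-\varepsilon$, the initial gap is at most $\Delta_0=2h+\varepsilon(\psi(0)+1)$, which does not depend on $M$. Replace each loss $F$ by $\gamma^2F(\cdot/\gamma)$ with $\gamma^2=\Delta/\Delta_0$. This preserves both assumptions and scales iterates and gradients by $\gamma$. Hence $W_M\ge\sigma^2\Delta/(2\Delta_0)$ for every $M$. ∎

### Proof of Corollary 5.8

Since $2-\alpha\kappa\ge1/2$, Eqn. (6) gives $\Gamma\le8+(8L/K+4L^2)U$. Moreover $c\le4$ and $\ell\le2$. By (2) and $D\le L/\sigma$,

$$\Lambda/\ell\le(b^2+\kappa/\sigma)/\rho .$$

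Let $\sigma'=\kappa/(40B^2)$. If $\sigma\ge\sigma'$, these bounds and $K\ge2K_*$ give $U=\mathcal O\big(B^2/(\rho(1-\theta))\big)$, as required. If $\sigma<\sigma'$, the losses are also $\sigma'$-weakly convex. Lemma B.3 applies with $\sigma'$ in place of $\sigma$, so Theorem 5.4 holds with $U=\mathcal O(B^2)$.

For the last assertion, the constant of Yin et al. is $1/\mu$ minus four positive terms. Two of them are $\frac{LB^2}{2\rho^2}$ and $\frac{(2LB+\rho)B}{\rho^2}\sqrt{2/K}$. After normalization, and using $\sigma\le L$, the condition $\pmb{C_1}>0$ therefore implies

$$LB^2<2\rho^2,\qquad K>2B^2(1+L)^2/\rho^4 .$$

The first inequality gives $\theta<2\sigma\rho\le1/2$ and $\kappa<2/3$. With $\sigma\le L$, it also gives $\rho>1/2$.

Next, $2-\kappa/q=2\sigma(1+L)/(L+\sigma)\le1+L$ and $2-\alpha\kappa\ge2/(1+L)$. Hence

$$1+c\kappa=\max\Big\{1,\frac{2-\kappa/q}{2-\alpha\kappa}\Big\}\le\max\Big\{1,\frac{(1+L)^2}2\Big\}.$$

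Both $q$ and $\ell/R$ are at most $\min\{L/\rho,1/(2\rho^2)\}$, so $\Lambda$ is at most $B^2$ times this minimum. As $4L\le(1+L)^2$, we get $(1+c\kappa)\Lambda\le(1+L)^2B^2/(4\rho^2)$. Thus $K_*\le(1+L)^2B^2/\rho^2<K/2$.

All three hypotheses hold. Since $LB^2<2$, $\rho>1/2$ and $\theta<1/2$, the bound is $\mathcal O(\Delta/M)$. ∎

### Proof of Theorem 5.9

Let $\delta=1/M$. All problems below have two clients with losses

$$F_i(w,y)=\tfrac12A_iw^2+\delta\xi_iwy+\tfrac\delta2y^2,\qquad\mathbb E_iA_i=h>0,\quad\mathbb E_i\xi_i=0 .$$

Thus $\nabla f=(hw,\delta y)$. The local update is multiplication by the symmetric matrix

$$J_i=(I+\nabla^2F_i)^{-1}=\begin{pmatrix}(1+A_i)^{-1}&-\delta\xi_i/(1+A_i)\\-\delta\xi_i/(1+A_i)&1-\delta\end{pmatrix}+\mathcal O(\delta^2).$$

Asymptotic notation here refers to $M\to\infty$ with all other parameters fixed.

**Step 1: a family of bounds.** Let $h\in(\sigma L,L)$ satisfy $v:=(L-h)(h+\sigma)<b^2h^2$. We claim that

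$$\liminf_{M\to\infty}MW_M\ge2e^{-4}\Delta\Big(1+\frac{v(b^2h^2-v)}{(h-\sigma L)^2}\Big).\tag{9}$$

Take $A_i\in\{-\sigma,L\}$ with mean $h$, and hence variance $v$. The resulting Hessians may leave $[-\sigma,L]$ by $o(1)$. To correct this, run the construction with slightly smaller $\sigma$ and $L$, and let these increase to their given values after $M\to\infty$. This is valid because the conditions on $h$ are strict and the right side of (9) is continuous.

Let $\xi_i=\gamma(A_i-h)$, where $v(h^{-2}+\gamma^2)<b^2$. By Cauchy–Schwarz,

$$\mathbb E_i\|\nabla F_i-\nabla f\|^2=v(w+\gamma\delta y)^2+\delta^2\gamma^2vw^2\le\big(v(h^{-2}+\gamma^2)+o(1)\big)\|\nabla f\|^2 .$$

So dissimilarity holds for large $M$. At both values of $A_i$, we have $(1+A_i)^{-1}=(1+L-\sigma-A_i)/R$. Therefore

$$\mathbb E_iJ_i=\begin{pmatrix}1-(h-\sigma L)/R&\delta\gamma v/R\\\delta\gamma v/R&1-\delta\end{pmatrix}+\mathcal O(\delta^2).$$

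This matrix has an eigenvalue $1-\delta+\mathcal O(\delta^2)$ with eigenvector $\big(\frac{\delta\gamma v}{h-\sigma L}+\mathcal O(\delta^2),\,1\big)$. Start at $y_0$ times this vector, with $y_0$ chosen to make the gap $\Delta$. Then $\delta y_0^2\to2\Delta$.

Since $\alpha_m\le2$, the mean of each iterate in the first $M$ rounds is $\overline\omega^0$ times a scalar that is at least $e^{-2}-o(1)$. Jensen's inequality gives

$$MW_M\ge2e^{-4}\Delta\Big(1+\frac{h^2\gamma^2v^2}{(h-\sigma L)^2}\Big)-o(1).$$

Letting $\gamma^2v\uparrow b^2-v/h^2$ proves (9).

**Step 2: two choices of $h$.** From $b\ge1$, $\theta<1$ and $\sigma\le L$, we obtain $\frac{\sigma^2}{1+\sigma}\le\frac{\sigma L}{1+L}<1-\sigma$. Thus $\sigma<1/\sqrt2$.

First take $h=0.9L$. Then $0.09L^2\le v\le0.19L^2$, and the bracket in (9) is at least $1+b^2L^2/15$. This gives the term $L^2B^2$. If $\theta\le3/4$, it also gives the term $(1+L)^2/(1-\theta)$.

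If $\theta>3/4$, choose $s\in(\sigma,1)$ with $(s-\sigma)(s+L)=(2\theta-1)R$, and take $h=\sigma L/s$. Then

$$v=\frac{\sigma L(2\theta-1)R}{s^2},\qquad b^2h^2-v=\frac{\sigma L(1-\theta)R}{s^2},$$

and $2(1-\theta)R=(1-s)(1+s+L-\sigma)\ge(1-s)(1+L)$. Hence

$$\frac{v(b^2h^2-v)}{(h-\sigma L)^2}=\frac{(2\theta-1)(1-\theta)R^2}{s^2(1-s)^2}\ge\frac{(1+L)^2}{8(1-\theta)} .$$

**Step 3: the sampling term.** We may assume $L\le1$ and $K<\infty$, since otherwise $LB^2/K\le L^2B^2$. Take $A_i=h=L/2$ and $\xi_i=\pm b$ with equal weights. Both assumptions hold for small $\delta$.

The two matrices $J_i$ have the same diagonal entries and opposite off-diagonal entries $\mp k_2$. Write the first diagonal entry as $1-k_1$. Then $k_1\to h/(1+h)$ and $k_2/\delta\to b/(1+h)$. A step with coefficient $\eta$ gives

$$\mathbb E(w^+)^2=(1-\eta k_1)^2\,\mathbb Ew^2+\eta^2k_2^2\,\mathbb Ey^2/K .$$

For large $M$, we have $\mathbb Ey^2\ge(\mathbb Ey)^2\ge y_0^2/64$ throughout the first $M$ rounds. Start with $w_0^2=k_2^2y_0^2/(128k_1K)$ and gap $\Delta$, so that again $\delta y_0^2\to2\Delta$.

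If $\mathbb Ew^2\ge w_0^2$ and $\eta\ge1$, then $\mathbb E(w^+)^2\ge(1-2\eta k_1+2\eta^2k_1)w_0^2\ge w_0^2$. By induction, this bound holds at all odd and even iterates. Therefore

$$MW_M\ge Mh^2w_0^2\ge\frac{Lb^2\Delta}{192K}-o(1).$$

The maximum of the three lower bounds is at least their average, which proves the inequality.

**Step 4: comparison with Corollary 5.8.** Step 2 showed that $\rho>1/4$, so the bounds agree when $\theta\le3/4$. If $\sigma=L$ and $\theta>3/4$, then $L^2B^2\le2L^2b^2<2$ and $K\ge2\Lambda\ge1/L$. In that case both bounds have order $\Delta/((1-\theta)M)$. ∎
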